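\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Fair Repetitive Scheduling on Identical Days\\ with Errors That Do Not Accumulate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fair repetitive scheduling, $n$ clients share a single machine on each of $q$ days, and the worst total service of a client is to be minimized. We study identical days, on which every client repeats the same job, and give polynomial-time algorithms whose additive error does not depend on $q$. Let $p_{\max}$ be the longest processing time. For total completion time and total waiting time, the error is at most $12p_{\max}$. Our main result allows every client its own budget, and so covers total lateness as well. If the budgets satisfy $n$ necessary linear inequalities, then all of them can be met to within $O(p_{\max})$ when $q\ge57$, with a large absolute constant, and to within $O(p_{\max}\log n)$ when $q\ge3$. On two days the same inequalities can be off by $\Omega(np_{\max})$. Finally, when the days may differ, an additive error of $o(np_{\max})$ for total completion time is NP-hard to achieve, even with processing times in $\{0,1\}$.
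\end{abstract}

\section{Introduction}
When several clients share a machine for one day, one of them has to be last. When they return day after day, the scheduler can compensate a client for a late position with an early one. The fair repetitive scheduling model of \citet{HMNPS} asks how well this can be done. It sums the service of each client over the planning horizon and minimizes the largest sum.

In many applications the workload itself repeats. \citet{KPS} single out this case for its practical importance, with the example of patients who receive the same treatment at every visit. They prove that it is NP-hard for the waiting time criterion, and ask about its complexity for completion time and lateness. The approximation algorithms known for it treat completion time and have multiplicative guarantees. The error that such a guarantee permits grows with both the number of clients and the number of days.

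In this paper we show that the error need not grow with either. For completion time and waiting time on identical days, we find a solution whose value exceeds the optimum by at most twelve times the longest job. For lateness, and more generally for arbitrary individual budgets, we obtain an error of a constant number of jobs on every horizon of at least $57$ identical days. On every horizon of at least three identical days we obtain an error of $O(\log n)$ jobs. The bounds for budgets are measured against inequalities that can be checked by sorting. They therefore also describe, up to the stated error, which combinations of service levels can be promised to the clients.

Section~\ref{sec:def} defines the problem, and Section~\ref{sec:rel} reviews earlier work and states our questions. Section~\ref{sec:greedy} shows how to shorten the horizon without loss. Sections~\ref{sec:main} and~\ref{sec:three} treat arbitrary budgets, Section~\ref{sec:twelve} treats completion time and waiting time, and Section~\ref{sec:hard} proves hardness for arbitrary days. We close with the questions that remain open.

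\section{Problem Definition}
\label{sec:def}
There are $n$ clients and $q$ days. On day $i\in[q]$, client $j\in[n]$ submits a job with processing time $p_{ij}\ge0$ and possibly a due date $d_{ij}$. A \emph{schedule} processes the jobs of one day in some order, from time zero and without interruption. A \emph{solution} consists of one schedule per day. If $C_{ij}$ is the completion time of a job, then $W_{ij}=C_{ij}-p_{ij}$ is its waiting time and $L_{ij}=C_{ij}-d_{ij}$ is its lateness. For $f_{ij}\in\{C_{ij},W_{ij},L_{ij}\}$, let $F_j=\sum_if_{ij}$. The problem $1|rep|\max_j\sum_if_{ij}$ is to minimize $\max_jF_j$, and $\OPT$ denotes its optimal value.

For all three criteria, the condition $\max_jF_j\le K$ has the form
\[
\sum_{i=1}^qC_{ij}\le b_j\qquad(j\in[n]),
\]
where the \emph{budget} $b_j$ is $K$, $K+\sum_ip_{ij}$ or $K+\sum_id_{ij}$, respectively.

The days are \emph{identical} if $p_{ij}=p_j$ for all $i$ and $j$. Due dates may still vary. Unless stated otherwise, we assume identical days. We also assume $p_j>0$, since a client with $p_j=0$ can always go first. Write $p(S)=\sum_{j\in S}p_j$, $P=p([n])$ and $p_{\max}=\max_jp_j$. \emph{In all lemmas and proofs, time is scaled so that $p_{\max}=1$}, and hence $P\le n$. Polynomial time means polynomial in $n$, $q$ and the encoding length of the numbers, which are rational.

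It is convenient to work with the \emph{midpoints} $M_{ij}=C_{ij}-p_j/2$. The sum $\sum_{j\in S}p_jM_{ij}$ is the integral of $y$ over the times $y$ at which a job of $S$ is processed on day $i$. It is therefore at least $p(S)^2/2$.

\begin{definition}
A vector $t\in\mathbb R^n$ is \emph{$k$-admissible} if
\begin{equation}
\label{eq:adm}
\sum_{j\in S}p_jt_j\ge\frac k2\,p(S)^2\qquad\text{for all }S\subseteq[n].
\end{equation}
Budgets $b$ are \emph{admissible} if their \emph{targets} $t_j=b_j-qp_j/2$ form a $q$-admissible vector.
\end{definition}

Client $j$ meets its budget exactly when $\sum_iM_{ij}\le t_j$. Thus budgets that can be met are admissible.

To test admissibility, number the clients so that $t_1\le\dots\le t_n$. Put $x_0=0$ and $x_j=p_1+\dots+p_j$, and define $t(x)=t_j$ for $x\in(x_{j-1},x_j]$. Since $\sum_{j\in S}p_jt_j\ge\int_0^{p(S)}t(y)\,dy$, condition~\eqref{eq:adm} follows from
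\begin{equation}
\label{eq:prefix}
\int_0^xt(y)\,dy\ge\frac k2\,x^2\qquad\text{for all }x\in[0,P].
\end{equation}
The difference of the two sides is concave wherever $t(\cdot)$ is constant. So \eqref{eq:prefix} holds as soon as it holds at $x_1,\dots,x_n$, where it is a special case of~\eqref{eq:adm}. Admissibility is therefore equivalent to \eqref{eq:prefix}, and also to these $n$ inequalities.

For each criterion, let $K^*$ be the least $K$ whose budgets are admissible. Then $K^*\le\OPT$. The order of the targets does not depend on $K$, so a single sort computes $K^*$.

\section{Related Work and Research Questions}
\label{sec:rel}
\citet{HMNPS} proved strong NP-hardness for all three criteria when the days may differ. For completion time they solved the case $q=2$, and their reduction excludes approximation ratios below $38/37$ unless P${}={}$NP. \citet{KPS} proved NP-hardness for completion time on three days and for waiting time on two identical days. \citet{PFS} solved the completion time problem for unit jobs and tested heuristics for the general case.

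The closest algorithmic work is that of \citet{HSS}, which concerns completion time. For arbitrary days they gave a $2$-approximation, and a polynomial-time approximation scheme when $q$ is constant. For identical days they gave a $((1+\sqrt2)/2+\varepsilon)$-approximation and a quasi-polynomial-time approximation scheme. \citet{BMUW} treated weights, release dates and parallel machines, and gave an approximation scheme for the case in which all jobs of the same day are equal. On identical days the optimal value for completion time is at least $qP/2$, so a ratio of $1+\varepsilon$ permits an error of order $\varepsilon qP$. This suggests our first question.
\begin{itemize}
\item Question 1: On identical days, can we solve the completion time and waiting time problems to within $O(p_{\max})$, independently of $n$ and $q$?
\end{itemize}

For lateness the optimum may be zero or negative, so additive error is the natural measure. The inequalities~\eqref{eq:adm} are those of the scheduling polyhedron of \citet{Queyranne}. They describe what a lottery over solutions can deliver in expectation. On a single day, an actual schedule may miss such expectations by almost $P/2$.

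Two results from other fields bear on longer horizons. \citet{MWW} characterized the distributions of sums of three or more uniform random variables. In our terms, they showed that \eqref{eq:adm} is sufficient for infinitesimal jobs when $q\ge3$. For unit jobs, meeting given budgets is the problem of manipulating a Borda election with $q$ voters, for which \citet{KHH} obtained an additive error of $O(q\sqrt{n\log n})$.
\begin{itemize}
\item Question 2: On identical days, how closely can admissible budgets be met, and how many days does this take?
\item Question 3: Can polynomial-time algorithms reach a comparable error when the days differ?
\end{itemize}

Our main result, Theorem~\ref{thm:main}, addresses Question 2, together with Theorems~\ref{thm:three} and~\ref{thm:two}. Theorem~\ref{thm:twelve} answers Question 1 positively. Theorem~\ref{thm:hard} answers Question 3 negatively for completion time, unless P${}={}$NP.

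\section{Shortening the horizon on identical days}
\label{sec:greedy}
Consider the rule that serves the clients in nondecreasing order of their remaining targets. For unit jobs this is the greedy rule that \citet{ZPR} analyzed for Borda elections. We show that, for arbitrary processing times, it loses nothing before the last day. Part~(b) below is the standard ordering argument of \citet{HSSW}.

\begin{lemma}
\label{lem:greedy}
Let $t$ be $k$-admissible, and let $M$ be the midpoint vector of a schedule in nondecreasing order of $t_j$.
\begin{itemize}
\item[(a)] If $k\ge2$, then $t-M$ is $(k-1)$-admissible.
\item[(b)] If $k=1$, then $M_j\le t_j+P/2$ for all $j$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Fix a set $S$, and let $\phi(x)$ be the amount of work of $S$ that the schedule processes in $[0,x]$. Let $\hat\phi$ be the least concave majorant of $\phi$ on $[0,P]$. It is piecewise linear and agrees with $\phi$ at the ends of its pieces. Its derivative is nonnegative and nonincreasing. We have
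\[
\sum_{j\in S}p_jt_j=\int_0^Pt(x)\phi'(x)\,dx\ge\int_0^Pt(x)\hat\phi'(x)\,dx\ge k\int_0^Px\,\hat\phi'(x)\,dx .
\]
The first inequality follows by integration by parts, as $t(\cdot)$ is nondecreasing and $\phi\le\hat\phi$, with equality at $0$ and $P$. The second follows from~\eqref{eq:prefix}, as $\hat\phi'$ is a nonnegative combination of indicators of intervals $[0,x]$.

Suppose that the $l$th linear piece contains $\alpha_l$ units of work of $S$ and $\beta_l$ units of other work. Put $Z=\sum_{l<l'}\beta_l\alpha_{l'}$ and $Z'=\sum_l\alpha_l\beta_l$. The last integral is the sum over $l$ of $\alpha_l$ times the center of piece $l$, which equals $p(S)^2/2+Z+Z'/2$. Moving the work of $S$ to the end of each piece shows that $\sum_{j\in S}p_jM_j\le p(S)^2/2+Z+Z'$. Therefore
\[
\sum_{j\in S}p_j(t_j-M_j)\ge\frac{k-1}2\,p(S)^2+(k-1)Z+\Big(\frac k2-1\Big)Z'\ge\frac{k-1}2\,p(S)^2 .
\]

(b) Job $j$ completes at time $x_j$, and \eqref{eq:prefix} gives $x_jt_j\ge x_j^2/2$. Hence $M_j\le x_j\le t_j+P/2$.
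\end{proof}

Applying part (a) $k-1$ times and part (b) once gives the following.
\begin{corollary}
\label{cor:half}
For an integer $k\ge1$ and a $k$-admissible vector $t$, we can find in $O(kn\log n)$ time $k$ schedules with $\sum_iM_{ij}\le t_j+P/2$ for all $j$.
\end{corollary}

The error $P/2$ may be of order $np_{\max}$. To remove the factor $n$, the last few days have to be planned together.

\section{Arbitrary budgets on at least 57 identical days}
\label{sec:main}
\begin{theorem}
\label{thm:main}
Given $q\ge57$ identical days and admissible budgets $b$, we can find in polynomial time a solution with
\[
\sum_{i=1}^qC_{ij}\le b_j+74000\,p_{\max}\qquad\text{for all }j\in[n].
\]
In particular, $K^*\le\OPT\le K^*+74000\,p_{\max}$ for each of the three criteria, and a solution within this bound can be found in polynomial time.
\end{theorem}

We have not optimized the two constants. An error of order $p_{\max}$ is unavoidable for every $q$. Indeed, for two unit jobs the budgets $q+\frac12$ and $2q-\frac12$ are admissible, while the two totals are integers that sum to $3q$.

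Call a vector $u$ \emph{sparse} if, for every real interval $I$,
\begin{equation}
\label{eq:sparse}
p(\{j:u_j\in I\})\le\tfrac23|I|+2 .
\end{equation}
The proof has two steps. The first spends three days on making the remaining targets sparse while keeping them admissible. The second meets sparse targets by dividing the clients into a constant number of queues and merging these queues differently on each day. Rounding then costs only about one job per queue and day.

\begin{lemma}
\label{lem:spread}
Given a $57$-admissible vector $t$, we can find in polynomial time a schedule with midpoint vector $M$ and a sparse $54$-admissible vector $u$ such that $u_j+3M_j\le t_j+57$ for all $j$.
\end{lemma}
\begin{proof}
Serving a group of clients in decreasing order of their targets pulls the remaining targets apart. It also uses up slack in~\eqref{eq:adm}. We therefore let the width of each group follow the available slack, in the manner of a Whitney decomposition.

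\emph{Measuring the slack.} The vector with entries $\min\{t_j/57,P\}$ is $1$-admissible. To see this, let $S_1$ and $S_2$ be the uncapped and the capped clients of a set $S$, and note that $p(S_1)^2/2+P\,p(S_2)\ge p(S)^2/2$. Put $m_j=\min\{t_j/57,P\}+1$. Then $1\le m_j\le P+1$, and
\[
\Delta(S):=\sum_{j\in S}p_jm_j-\frac{p(S)^2}2\ge p(S)\qquad\text{for all }S\subseteq[n].
\]
Write $z^+=\max\{z,0\}$. For real $\tau$, define $\rho(\tau)\ge0$ by
\begin{equation}
\label{eq:rho}
\rho(\tau)^2=\min_{S\subseteq[n]}\big\{(\tau-p(S))^2+2\Delta(S)\big\}=\tau^2-2\sum_jp_j(\tau-m_j)^+ .
\end{equation}
Thus $\rho(\tau)$ is the distance from the point $(\tau,0)$ to a fixed finite subset of the plane, and so $\rho$ is $1$-Lipschitz. The identity $(\tau-s)^2+2s=(\tau-s-1)^2+2\tau-1$ shows that $\rho(\tau)\ge1$ for $\tau\ge1$. The minimum in~\eqref{eq:rho} is attained by $\{j:m_j<\tau\}$. Writing $X(\tau)$ for the total processing time of this set, we get
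\begin{equation}
\label{eq:X}
|X(\tau)-\tau|\le\rho(\tau).
\end{equation}

\emph{The schedule.} Let $a_0=1$. Given $a_l$, put $\rho_l=\rho(a_l)$, and let $a_{l+1}-a_l$ be $\rho_l/4$ rounded down to a multiple of $1/100$. Then
\begin{equation}
\label{eq:steps}
0.24\rho_l\le a_{l+1}-a_l\le\tfrac14\rho_l\qquad\text{and}\qquad\tfrac34\rho_l\le\rho_{l+1}\le\tfrac54\rho_l .
\end{equation}
We stop once $P+1$ is exceeded, which takes $O(n)$ steps. Group $l$ consists of the clients with $a_l\le m_j<a_{l+1}$. We schedule the groups in increasing order of $l$, and each group in nonincreasing order of $m_j$. Let $M$ be the midpoint vector of this schedule, and put $u_j=57m_j-3M_j$. Then $u_j+3M_j\le t_j+57$.

For $y\in[0,P)$, let $\mu(y)=m_j$ if job $j$ is processed at time $y$, and put
\[
v(y)=\mu(y)+\tfrac1{18}\big(\mu(y)-y\big).
\]
As $54v(y)=57\mu(y)-3y$, the number $u_j$ is the average of $54v$ over the processing interval of job $j$. Group $l$ is processed during $[X(a_l),X(a_{l+1}))$. By \eqref{eq:X} and \eqref{eq:steps}, this interval lies in $[a_l-\rho_l,\,a_l+\frac32\rho_l]$. Every time $y$ in it therefore satisfies $|\mu(y)-y|\le\frac32\rho_l$, as well as
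\begin{equation}
\label{eq:V}
|y-a_l|\le\tfrac32\rho_l\qquad\text{and}\qquad v(y)\in V_l:=\big[a_l-\tfrac1{12}\rho_l,\ a_{l+1}+\tfrac1{12}\rho_l\big].
\end{equation}

\emph{The vector $u$ is sparse.} By~\eqref{eq:steps},
\[
\tfrac1{12}(\rho_{l-1}+\rho_{l+1})\le\tfrac1{12}\big(\tfrac43+\tfrac54\big)\rho_l<0.24\rho_l\le a_{l+1}-a_l .
\]
So $V_{l-1}$ lies strictly to the left of $V_{l+1}$, and no point belongs to more than two of the intervals $V_l$. While one group is processed, $54v$ decreases at rate at least $3$. Hence, for any interval $I$, the times $y$ with $54v(y)\in I$ have measure at most $\sum_l|I\cap54V_l|/3\le\frac23|I|$. During job $j$ we have $|54v(y)-u_j|\le\frac32$. Enlarging $I$ by $\frac32$ on both sides now gives~\eqref{eq:sparse}.

\emph{The vector $u$ is $54$-admissible.} Fix $\tau\in[0,P]$. Let $Y=\{y\in[0,P):v(y)<\tau\}$, and let $E$ be the symmetric difference of $Y$ and $[0,\tau)$. We claim that $|y-\tau|\le3\rho(\tau)$ for all $y\in E$. Let $l$ be the group processed at time $y$.
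\begin{itemize}
\item If $|\tau-a_l|\le\rho_l/3$, then $\rho(\tau)\ge\frac23\rho_l$, and \eqref{eq:V} gives $|y-\tau|\le\frac{11}6\rho_l\le3\rho(\tau)$.
\item If $\tau<a_l-\rho_l/3$, then $v(y)>\tau$, so $y\in E$ forces $y<\tau$. Also, $y\ge X(a_l)\ge X(\tau)\ge\tau-\rho(\tau)$.
\item If $\tau>a_l+\rho_l/3$, then $v(y)<\tau$, so $y\in E$ forces $y\ge\tau$. Also, $y\le X(a_{l+1})\le X(\tau)\le\tau+\rho(\tau)$.
\end{itemize}
This proves the claim. It follows that
\[
\int_Y(\tau-y)\,dy=\frac{\tau^2}2-\int_E|\tau-y|\,dy\ge\frac{\tau^2}2-9\rho(\tau)^2 .
\]
By~\eqref{eq:rho}, $\int_Y(\tau-\mu(y))\,dy\le(\tau^2-\rho(\tau)^2)/2$. Since $\tau-v(y)=\frac{19}{18}(\tau-\mu(y))-\frac1{18}(\tau-y)$, we obtain
\[
\int_0^P(\tau-v(y))^+dy\le\frac{19}{36}\big(\tau^2-\rho(\tau)^2\big)-\frac{\tau^2}{36}+\frac{\rho(\tau)^2}2\le\frac{\tau^2}2 .
\]
Consequently $\sum_{j\in S}p_j(\tau-u_j/54)\le\tau^2/2$ for every set $S$. Choosing $\tau=p(S)$ gives \eqref{eq:adm} for $u$ with $k=54$.
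\end{proof}

We next solve an auxiliary problem on unit jobs, which we call \emph{tokens}. Let $r=1350$ and let $N$ be a positive integer. There are $r$ \emph{queues}, and queue $c$ consists of the tokens $(c,1),\dots,(c,N)$.

A \emph{block structure} divides the tokens, separately on each of $54$ days, into a sequence of nonempty \emph{blocks}. A schedule \emph{respects} it if it processes the blocks of its day one after another, in the given order. Let $Q_i$ be the convex hull of the midpoint vectors of the schedules that respect the structure on day $i$. The structure \emph{supports} $w\in\mathbb R^N$ if there are vectors $y_i$ with
\begin{equation}
\label{eq:support}
y_i\in Q_i\quad(i\in[54]),\qquad\sum_{i=1}^{54}y_i(c,\ell)=w_\ell\quad\text{for every token }(c,\ell).
\end{equation}
By Birkhoff's theorem, $Q_i$ is described by one doubly stochastic matrix per block. So \eqref{eq:support} is a linear system of polynomial size.

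The next proof removes cycles from an incidence graph. This is in the spirit of \citet{LST}, but here the nodes are intervals of queues and blocks of days.

\begin{lemma}
\label{lem:tokens}
Suppose that $w_{\ell+1}-w_\ell\ge\frac32r$ for all $\ell<N$, and that
\begin{equation}
\label{eq:w}
r\sum_{\ell=1}^kw_\ell\ge27(rk)^2\quad\text{for all }k\in[N],\quad\text{with equality for }k=N.
\end{equation}
Then we can find in polynomial time a block structure that supports $w$, in which every block has at most $6r\sqrt N$ tokens, and in which no token $(c,\ell+1)$ is in an earlier block than $(c,\ell)$ on any day.
\end{lemma}
\begin{proof}
We maintain a block structure that supports $w$, together with a partition of each queue into intervals of consecutive tokens, called \emph{segments}. They satisfy the following invariant:
\begin{quote}
On every day, each block is a union of segments, at most one from each queue, and the segments of a queue appear in increasing order of $\ell$.
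\end{quote}
Initially, each queue is one segment and each day is one block. By the theorem of \citet{Rado}, a vector lies in the convex hull of the permutations of $(\frac12,\frac32,\dots,rN-\frac12)$ if, for every $s$, its $s$ smallest entries sum to at least $s^2/2$, with equality for $s=rN$. For the vector $y_i(c,\ell)=w_\ell/54$, this holds by \eqref{eq:w} when $r$ divides $s$, and by convexity of $s^2/2$ in between. So the initial structure supports $w$.

Let $G$ be the bipartite graph whose nodes are the segments and the blocks of all days, where each segment is adjacent to the $54$ blocks that contain it. Blocks of different days are different nodes. A block has degree at most $r$.

\emph{A cycle allows a refinement.} Suppose that $G$ has a cycle, and choose an edge $(A^*,B^*)$ on it, where $B^*$ is a block of day $i^*$. Let $\xi_{i^*}$ be the indicator vector of the segment $A^*$, and let $\xi_i=0$ for $i\ne i^*$. Maximize $\sum_i\xi_i\cdot y_i$ subject to~\eqref{eq:support}. Linear programming duality provides an optimal solution $(y_i)$ and a vector $h$, with one entry per token, such that each $y_i$ maximizes $(h+\xi_i)\cdot y$ over $Q_i$. By an exchange argument, $y_i$ is then a convex combination of schedules that process each block in nondecreasing order of $h+\xi_i$.

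Split every block of day $i$ into the level sets of $h+\xi_i$, arranged by increasing value. The vectors $y_i$ show that the new structure supports $w$. Split every segment into the level sets of $h$. Since $\xi_i$ is constant on each old segment, every new block is a union of these level sets, at most one from each queue.

Now let $(c,\ell)$ and $(c,\ell')$ lie in one old segment, with $h(c,\ell)<h(c,\ell')$. The first token is in an earlier new block than the second on every day. By~\eqref{eq:support}, $w_\ell<w_{\ell'}$, and so $\ell<\ell'$. Hence the new segments are intervals and appear in the required order. The invariant is preserved.

At least one block is split. Otherwise $h$ is constant on every segment, and $h+\xi_i$ is constant on every block of day $i$. Walk around the cycle, starting from $A^*$ through $B^*$. The value of $h$ rises by one from $A^*$ to the next segment, and then stays the same until the walk returns to $A^*$. This is impossible.

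There are never more than $54rN$ blocks. So after at most that many refinements, $G$ is a forest.

\emph{A forest has small blocks.} Root each component of $G$ at a segment. If a block $B$ has parent $A_0$ and children $A_1,\dots,A_s$, then $s\le r$, and the Cauchy--Schwarz inequality gives
\[
|B|^2\le6|A_0|^2+\frac65\Big(\sum_{l=1}^s|A_l|\Big)^2\le6|A_0|^2+\frac65\,r\sum_{l=1}^s|A_l|^2 .
\]
A segment is the parent of at most $54$ blocks and the child of at most one. Let $\Sigma=\sum_A|A|^2$, summed over all segments. As $r=25\cdot54$, we get
\begin{equation}
\label{eq:upper}
\sum_B|B|^2\le\Big(6\cdot54+\frac65r\Big)\Sigma=\frac{36}{25}\,r\,\Sigma .
\end{equation}

On the other hand, the values of $w$ at the first and last token of a segment $A$ differ by at least $\frac32r(|A|-1)$. On day $i$ these two tokens share a block $B$, so their values under $y_i$ differ by at most $|B|$. Thus $\frac32r(|A|-1)\le\sum_{B\supseteq A}|B|$. Multiplying by $|A|$ and summing over all segments gives
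\begin{equation}
\label{eq:lower}
\frac32\,r\,(\Sigma-rN)\le\sum_B|B|^2 .
\end{equation}
Together, \eqref{eq:upper} and \eqref{eq:lower} yield $\Sigma\le25rN$. By~\eqref{eq:upper}, every block satisfies $|B|^2\le36r^2N$.
\end{proof}

\begin{lemma}
\label{lem:sparse}
Given a sparse $54$-admissible vector $u$, we can find in polynomial time $54$ schedules with $\sum_iC_{ij}\le u_j+73011$ for all $j$.
\end{lemma}
\begin{proof}
\emph{From clients to tokens.} Number the clients so that $u_1\le\dots\le u_n$, and let $x_j=p_1+\dots+p_j$. For $x\in(x_{j-1},x_j]$, put
\[
U(x)=\max_{k\le j}\big\{u_k+\tfrac32(x-x_{k-1})\big\}.
\]
The function $U(x)-\frac32x$ is nondecreasing. For $k\le j$, sparsity gives $x_j-x_{k-1}\le\frac23(u_j-u_k)+2$. Hence
\begin{equation}
\label{eq:U}
u_j\le U(x)\le u_j+3\qquad\text{for }x\in(x_{j-1},x_j].
\end{equation}
Let $N=36n^2$, $\eta=P/(rN)$, and $w^0_\ell=U(\ell r\eta)/\eta$ for $\ell\in[N]$. Consecutive entries of $w^0$ differ by at least $\frac32r$. By \eqref{eq:U} and \eqref{eq:prefix},
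\[
r\sum_{\ell=1}^kw^0_\ell\ge\frac1{\eta^2}\int_0^{kr\eta}U(x)\,dx\ge27(rk)^2 .
\]

To obtain equality for $k=N$, put $w_\ell=\min\{w^0_\ell,\ \theta+\frac32r\ell\}$ for a suitable $\theta$. Consecutive entries still differ by at least $\frac32r$. The entries that change are those with $\ell>k_0$, for some $k_0\ge0$, and they form an arithmetic progression with difference $\frac32r\le54r$. So the difference of the two sides of \eqref{eq:w} is concave for $k_0\le k\le N$. It is nonnegative at $k_0$ and zero at $N$. Thus $w$ satisfies~\eqref{eq:w}.

Apply Lemma~\ref{lem:tokens} to $w$. Every block has $\eta|B|\le6P/\sqrt N\le1$. On each day, list the tokens block by block, and inside a block in nondecreasing order of $\ell$. Every queue then appears in its own order. The position $\pi_i(c,\ell)$ of a token on day $i$ exceeds $y_i(c,\ell)$ by at most the size of its block. Therefore
\begin{equation}
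\label{eq:pos}
\eta\sum_{i=1}^{54}\pi_i(c,\ell)\le\eta w_\ell+54\le U(\ell r\eta)+54 .
\end{equation}

\emph{From tokens to clients.} For $j=1,\dots,n$ in turn, assign client $j$ to a queue $c(j)$ that has received the least total processing time so far. At that moment the queue holds at most $x_{j-1}/r$. So for every $x\ge0$ and every queue $c$,
\begin{equation}
\label{eq:list}
p(\{j:c(j)=c,\ x_j\le x\})\le x/r+1 .
\end{equation}
Put $\ell(j)=\lfloor x_j/(r\eta)\rfloor$. On day $i$, first schedule the clients with $\ell(j)=0$, and then the others in nondecreasing order of $\pi_i(c(j),\ell(j))$. The former finish by time $r\eta\le1$ on each day. They satisfy the lemma because $u_j\ge0$.

Consider a client $j$ with $\ell(j)\ge1$ and a day $i$. For each queue $c$, the first $\pi_i(c(j),\ell(j))$ positions contain an initial part of that queue, say its first $\ell_c$ tokens. A client $j'$ of queue $c$ that is scheduled no later than $j$ has $\ell(j')\le\ell_c$, and so $x_{j'}<(\ell_c+1)r\eta$. By~\eqref{eq:list},
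\[
C_{ij}\le\sum_{c=1}^r\big((\ell_c+1)\eta+1\big)\le\eta\,\pi_i(c(j),\ell(j))+r+1 .
\]
Summing over the days, and using \eqref{eq:pos}, \eqref{eq:U} and $\ell(j)r\eta\le x_j$, we conclude that
\[
\sum_{i=1}^{54}C_{ij}\le U(x_j)+54(r+2)\le u_j+73011 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Schedule $q-57$ days by Lemma~\ref{lem:greedy}(a), subtracting the midpoints from the targets after each day. The remaining targets $t$ are $57$-admissible. Use the schedule of Lemma~\ref{lem:spread} on three days, and the schedules that Lemma~\ref{lem:sparse} provides for $u$ on the other $54$. Over these $57$ days, the midpoints of client $j$ sum to at most $3M_j+u_j+73011\le t_j+73068$. So no target, and hence no budget, is exceeded by more than $74000$. For the last statement, use the budgets of $K^*$.
\end{proof}

The theorem extends to workloads that follow a recurring pattern, such as a weekly one. Say that two days have the same \emph{type} if they have the same vector of processing times.

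\begin{corollary}
If there are $s$ types of days and each occurs at least $57$ times, then for each of the three criteria we can find in polynomial time a solution of value at most $\OPT+74000\,s\max_{i,j}p_{ij}$.
\end{corollary}
\begin{proof}
Introduce a vector of budget variables for each type. Require it to be zero on the clients whose job has length zero, and admissible for the days of that type on the other clients. Minimize $K$ subject to the $s$ budgets of each client summing to at most its budget $b_j$ for $K$. This linear program has value at most $\OPT$. Its constraints can be separated by sorting, so the ellipsoid method solves it in polynomial time. Now apply Theorem~\ref{thm:main} to each type.
\end{proof}

\section{Arbitrary budgets on short horizons of identical days}
\label{sec:three}
We now show that admissibility is approximately sufficient from three days on, and not on two days.

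\begin{theorem}
\label{thm:three}
Given $q\ge3$ identical days and admissible budgets $b$, we can find in polynomial time a solution with $\sum_iC_{ij}\le b_j+O(p_{\max}\log n)$ for all $j$. The hidden constant is absolute.
\end{theorem}
\begin{proof}
We use the following case of the theorem of \citet{MWW}. If a distribution is smaller in convex order than the uniform distribution on $[0,3P]$, then it is the distribution of $U_1+U_2+U_3$ for some, possibly dependent, random variables $U_i$, each uniform on $[0,P]$. We combine this with iterated grouping in the style of \citet{KK}. The case $n=1$ is trivial, so let $n\ge2$.

By Lemma~\ref{lem:greedy}(a) we may assume that $q=3$. Replace the targets $t_j$ by $\min\{t_j,\theta\}$, with $\theta$ chosen so that \eqref{eq:prefix} is an equality at $x=P$. The difference of the two sides of \eqref{eq:prefix} is unchanged on an initial interval and concave on the rest, so the targets remain $3$-admissible.

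Let $J$ be a random client with $\Pr[J=j]=p_j/P$. Condition~\eqref{eq:prefix}, with equality at $P$, is the quantile form of the statement that $t_J$ is smaller in convex order than the uniform distribution on $[0,3P]$. So we may couple $J$ with uniform variables $U_1,U_2,U_3$ on $[0,P]$ whose sum is $t_J$.

Introduce a variable $z_{jD}\ge0$ for each client $j$ and each triple of deadlines $D\in[n]^3$ with $D_1+D_2+D_3\le t_j+3$. Consider the system
\begin{equation}
\label{eq:conf}
\sum_Dz_{jD}=1\quad(j\in[n]),\qquad\sum_j\sum_{D:\,D_i\le\tau}p_jz_{jD}\le\tau\quad(i\in[3],\ \tau\in[n]).
\end{equation}
It is satisfied by the conditional distributions of $(\lceil U_1\rceil,\lceil U_2\rceil,\lceil U_3\rceil)$ given $J=j$. It has at most $n^4$ variables, so we can compute a solution in polynomial time.

We round this solution in stages. Suppose that $f>0$ variables are fractional, and fix the others. A client with a fractional variable has at least two, so there are at most $f/2$ such clients. For each day $i$, sort the fractional variables by $D_i$ and cut the list into groups of $12$, leaving at most $11$ over. Require each client to keep its sum of $z_{jD}$, and each group to keep its sum of $p_jz_{jD}$. These are at most $f/2+3f/12=3f/4$ equations. Move to a vertex of the polytope that they define in $[0,1]^f$. At most $3f/4$ variables remain fractional.

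The fractional variables in any one inequality of \eqref{eq:conf} consist of whole groups and at most $11$ others. So a stage increases its left side by at most $11$. After $O(\log n)$ stages, each client has a single triple $D$, and every inequality is violated by $O(\log n)$. Scheduling day $i$ in nondecreasing order of $D_i$ gives $C_{ij}\le D_i+O(\log n)$. Summing over the three days proves the theorem.
\end{proof}

\begin{theorem}
\label{thm:two}
For $q=2$ and every $n$ divisible by $6$, there are admissible budgets for $n$ unit jobs such that every solution exceeds some budget by at least $n/36$.
\end{theorem}
\begin{proof}
The example is a finite version of the two-point obstructions in \citet{MWW}. Let $n=6s$. Give half of the clients the target $4s$, and the others the target $8s$. Condition~\eqref{eq:prefix} with $k=2$ holds at $x=3s$, and with equality at $x=6s$. So it holds everywhere.

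Fix a solution and put $e_j=M_{1j}+M_{2j}-t_j$. Then $\sum_je_j=0$. Let $g(y)$ be the distance from $y$ to the set $3s+4s\mathbb Z$. For both target values, $g(y)+g(t_j-y)=2s$ for all $y$. As $g$ is $1$-Lipschitz,
\[
g(M_{1j})+g(M_{2j})\le2s+|e_j| .
\]
On each day, $\sum_jg(M_{ij})=\int_0^{6s}g(y)\,dy=7s^2$. Summing over the clients gives $\sum_j|e_j|\ge14s^2-12s^2=2s^2$. The positive $e_j$ therefore sum to at least $s^2$, and one of them is at least $s/6=n/36$.
\end{proof}

\section{$1|rep|\max_j\sum_iC_{ij}$ and $1|rep|\max_j\sum_iW_{ij}$ on identical days}
\label{sec:twelve}
For these two criteria the targets are close to each other. Alternating a schedule with its reverse equalizes the sums of midpoints, but the values $F_j$ then drift apart by up to $p_{\max}/2$ per day. The following construction cancels this drift. It has a small constant and works for every $q$.

\begin{theorem}
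\label{thm:twelve}
On any number $q$ of identical days, a solution of value at most $\OPT+12p_{\max}$ can be found in $O(qn\log n)$ time, both for $1|rep|\max_j\sum_iC_{ij}$ and for $1|rep|\max_j\sum_iW_{ij}$.
\end{theorem}
\begin{proof}
If $q=1$, it is optimal to schedule a longest job last. If $P<2$, apply Corollary~\ref{cor:half} to the targets of $K^*$. So assume that $q\ge2$ and $P\ge2$.

Let $\sigma=1$ for completion time and $\sigma=-1$ for waiting time, so that $F_j=\sum_iM_{ij}+\sigma qp_j/2$. Put $\bar p=\sum_jp_j^2/P$ and $\delta_j=\sigma(\bar p-p_j)/2$. In every solution, the weighted average $\sum_jp_jF_j/P$ equals $\Lambda=q(P+\sigma\bar p)/2$. Thus $\Lambda\le\OPT$, and
\begin{equation}
\label{eq:drift}
F_j-\Lambda=\sum_{i=1}^q\big(M_{ij}-P/2-\delta_j\big).
\end{equation}
Note that $\sum_jp_j\delta_j=0$, that $|\delta_j|\le\frac12$, and that any two entries of $\delta$ differ by at most $\frac12$. Write $q=4s+e$ with $s\ge0$ and $e\in\{0,2,3,5\}$. We show that $4s$ of the days contribute at most $8$ to~\eqref{eq:drift}, and the other $e$ days at most $4$.

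\emph{Splitting the drift into local parts.} Order the clients so that all prefix sums of $p_j\delta_j$ lie in $[-\frac12,\frac12]$. For this, append a negative term when the current sum is positive, a positive term when it is negative, and any term when it is zero. Cut this list into consecutive \emph{cells} with total processing time in $[2,3)$, and add the remainder, which is less than $2$, to the last cell. Let $\Phi_l$ be the sum of $p_j\delta_j$ over the first $l$ cells. It is zero for $l=0$ and for the last cell. For a client $j$ in the $l$th cell $S_l$, define
\[
\delta_j^{\pm}=\delta_j\pm(-1)^{l+1}\,\frac{\Phi_{l-1}+\Phi_l}{p(S_l)} .
\]
Then $\delta^+_j+\delta^-_j=2\delta_j$ and $|\delta^\pm_j-\delta_j|\le\frac12$.

For $\delta^+$ form the groups $S_1\cup S_2,\ S_3\cup S_4,\dots$, and for $\delta^-$ form the groups $S_1,\ S_2\cup S_3,\dots$. In either case the last group may be a single cell. The sum of $p_j\delta^+_j$ over $S_l$ is $2\Phi_l$ for odd $l$ and $-2\Phi_{l-1}$ for even $l$. For $\delta^-$ the parities are exchanged. Hence, for $\delta'\in\{\delta^+,\delta^-\}$, every group $H$ of $\delta'$ satisfies $\sum_{j\in H}p_j\delta'_j=0$ and $p(H)<8$.

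Two entries of $\delta'$ differ by at most $\frac12$ inside one cell, and by at most $\frac32$ in general. So inside $H$ they differ by at most $p(H)/2$. For $S\subseteq H$ it follows that
\[
\sum_{j\in S}p_j\delta'_j=\frac1{p(H)}\sum_{j\in S}\sum_{k\in H\setminus S}p_jp_k(\delta'_j-\delta'_k)\ge-\frac12\,p(S)\big(p(H)-p(S)\big).
\]
This says that $(p(H)/2+\delta'_j)_{j\in H}$ is $1$-admissible for the clients of $H$ alone.

\emph{The first $4s$ days.} Suppose that $s\ge1$. We spend $2s$ days on each of $\delta^+$ and $\delta^-$. For every group $H$ of $\delta'$, Corollary~\ref{cor:half} gives $2s$ schedules of $H$ in which the midpoints of client $j$, measured from the center of the group, sum to at most $2s\delta'_j+4$. We process the groups one after another, alternately in a fixed order and in its reverse. The center of every group is then $P/2$ on average. Over all $4s$ days,
\[
\sum_i(M_{ij}-P/2)\le2s(\delta^+_j+\delta^-_j)+8=4s\delta_j+8 .
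\]

\emph{The other $e$ days.} A schedule and its reverse give every client the midpoint sum $P$. For three days we adapt the classical construction of three uniform variables with a constant sum \citep{GR}. Divide the clients into sets $A$ and $A'$ with $|p(A)-p(A')|\le1$. Fix a schedule of each set on its own, and let $\nu_j$ be the midpoint of client $j$ in it. Process $A$ before $A'$ on the first day, $A'$ before $A$ on the second, and all clients in nonincreasing order of $\nu_j$ on the third.

By symmetry, consider $j\in A$. Its first two midpoints sum to $2\nu_j+p(A')$. Its third midpoint is at most
\[
p(A)-\nu_j+\big(p(A')-\nu_j+\tfrac12\big)^+\le P-2\nu_j+1,
\]
because $\nu_j\le p(A')+1$. The three midpoints sum to at most $P+p(A')+1\le\frac32P+\frac32$.

Using the two-day construction, the three-day construction, or both, the $e$ days contribute at most $\frac32+e|\delta_j|\le4$ to~\eqref{eq:drift}. Therefore $F_j\le\Lambda+12\le\OPT+12$. Each day takes $O(n\log n)$ time to construct.
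\end{proof}

For completion time we have $\OPT\ge qP/2$, so the approximation ratio is at most $1+24p_{\max}/(qP)$. It tends to one as either the horizon or the ratio $P/p_{\max}$ grows.

\section{Hardness of $1|rep|\max_j\sum_iC_{ij}$ on arbitrary days}
\label{sec:hard}
The $38/37$ bound of \citet{HMNPS} uses jobs whose length is comparable to the optimum. It therefore does not exclude an error of a few jobs. We now exclude it.

\begin{theorem}
\label{thm:hard}
There is a constant $c>0$ such that, when the days may differ, it is NP-hard to find a solution of value at most $\OPT+cn$ for $1|rep|\max_j\sum_iC_{ij}$, even if $p_{ij}\in\{0,1\}$ for all $i$ and $j$.
\end{theorem}
\begin{proof}
There is a constant $\gamma\in(0,1)$ for which the following is NP-hard \citep{BK}: given a graph with $h$ vertices and maximum degree three, and an integer $k\le h$, distinguish whether its independence number is at least $k$ or less than $k-\gamma h$. From such an instance we construct a scheduling instance with one client per vertex and $15h$ \emph{filler} clients, so that $n=16h$.
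\begin{itemize}
\item On one \emph{long day}, every client has a unit job.
\item For each edge there are $5h$ \emph{edge days}, on which its two endpoints have unit jobs.
\item Let $K=32h$. Put $\beta_j=16h$ for a vertex and $\beta_j=16h-k-1$ for a filler. We add days on which only client $j$ has a unit job, until it has $K-\beta_j$ unit jobs in total. This is possible because it has at most $15h+1$ so far.
\end{itemize}
All other jobs have length zero, and we may assume that they are scheduled first. Then $F_j-K$ equals the total waiting time of client $j$ minus $\beta_j$.

($\Rightarrow$): Let $I$ be an independent set of size $k$. On the long day, schedule the vertices outside $I$, then the fillers, and then $I$. On edge days, let an endpoint in $I$ go first if there is one. A filler waits at most $16h-k-1$. A vertex in $I$ waits at most $16h$, and any other vertex waits at most $h+3\cdot5h=16h$. So $\OPT\le K$.

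($\Leftarrow$): Consider a solution of value at most $K+\gamma h$. On the long day, the last filler is in position at most $16h-k+\gamma h$, so at least $k-\gamma h$ vertices follow it. Each of them waits at least $15h$ on that day, and hence at most $h+\gamma h<2h$ on edge days. The two endpoints of an edge together wait $5h$ on the days of that edge. So these vertices form an independent set of size at least $k-\gamma h$.

An algorithm with additive error $\gamma h$ would thus distinguish the two cases, and $c=\gamma/16$ has the required property.
\end{proof}

\section{Summary and Open Questions}
On identical days, the completion time and waiting time problems can be solved to within $12p_{\max}$ for every $n$ and $q$. On arbitrary days, the completion time problem cannot be solved to within $o(np_{\max})$ in polynomial time, unless P${}={}$NP. For individual budgets on identical days, the worst-case error of the admissibility test is $\Theta(np_{\max})$ for $q=2$, is $O(p_{\max}\log n)$ for $q\ge3$, and is $\Theta(p_{\max})$ for $q\ge57$.

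We were not able to settle the following.
\begin{itemize}
\item For $3\le q\le56$, our bound for arbitrary budgets is logarithmic. Does a constant bound hold already on three days? By Lemma~\ref{lem:greedy}, that case would imply all the others.
\item The constant in Theorem~\ref{thm:main} is far too large for practical use, and our lower bound is only $\frac12$. Can admissible budgets be met to within a single job once $q$ exceeds some constant?
\item For completion time and waiting time on identical days, can the error $12p_{\max}$ be reduced to $\varepsilon p_{\max}$ in polynomial time, for every fixed $\varepsilon>0$?
\end{itemize}
It would also be interesting to know whether repeating a workload has the same effect on parallel machines or in the presence of release dates.

\end{document}
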